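\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[top=1.5cm, bottom=1.5cm, left=2cm, right=2cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\trace}{trace}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\title{Matrices with good Kronecker approximations for every block size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Approximating a matrix by a sum of Kronecker products requires choosing the size of the factors. We describe the matrices for which this choice does not matter. Block sizes that do not divide $n$ are allowed through zero padding, and distances are measured in the Frobenius norm. Suppose that an $n\times n$ matrix of spectral norm at most $1$ is within $\varepsilon\sqrt n$ of a sum of $r$ Kronecker products for every block size up to $m$, where $(2r/\varepsilon)^C\log n\le m\le n$. We prove that, for every $k$, it is within $6\varepsilon\sqrt{kn}$ of a matrix supported on $(2r/\varepsilon)^{Ck}\log^{(k)}n$ lines of rational slope, where $\log^{(k)}$ is the $k$-fold logarithm. The order $\log n$ of the threshold, the factor $\sqrt k$ and a number of lines exponential in $\log^*n$ are all unavoidable. Without any assumption on the norm, a matrix with relative error $\varepsilon$ for every block size is within relative distance $O(\varepsilon\sqrt{\log n})$ of a sum of $(2r\log n/\varepsilon)^C$ plane waves cut off by rectangles and rational strips. Conversely, such a sum has small Kronecker rank for all block sizes at once.
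\end{abstract}

\section{Introduction}
The subject of this article is the dependence of Kronecker product approximations on the size of the factors. Given $A\in\C^{n\times n}$, a block size $a$ and a number of terms $r$, let
\begin{equation}
\label{eq: error}
\delta_r(A,a)=\min\Big\|A-\sum_{l=1}^r B_l\otimes C_l\Big\|_F,\qquad C_l\in\C^{a\times a},
\end{equation}
where $A$ is padded with zero rows and columns if $a$ does not divide $n$. We ask what $A$ must look like if $\delta_r(A,a)$ is small for all $a$, or for all $a$ up to some bound.

For a fixed $a$, Van Loan and Pitsianis \cite{vanloan} reduced \eqref{eq: error} to a singular value decomposition. Choosing $a$ is a separate problem. Cai, Chen and Xiao \cite{kopa} select the sizes with an information criterion, under the assumption of a ``representation gap'' between the true sizes and the others. Voet and De Novellis \cite{voet} read them from the sparsity pattern, by computing all exact Kronecker factorizations of a binary matrix. They stress that a blind choice may give a very poor approximation. They also single out the \emph{maximal} matrices, which factorize for every divisor of $n$, and give three basic examples: the identity, the matrix of all ones and the matrices with a single nonzero entry. This raises the question of how exceptional such matrices are once we allow several terms and a small error, as applications do.

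The numerical literature provides many sufficient conditions. Small Kronecker or tensor train ranks follow from smoothness \cite{tyrtyshnikov}, from exponential entries \cite{khoromskij}, and from Toeplitz, Hankel or banded structure \cite{kazeev,kilmer,fuller}. The closest results in the opposite direction come from other fields. By the theorems of Cobham and Semenov \cite{cobham,semenov}, a subset of $\mathbb N^2$ recognized by finite automata in two independent bases is semilinear, and Bell \cite{bell} extended Cobham's theorem to regular sequences. These are exact statements about infinite objects. Helfgott and Venkatesh \cite{helfgott} showed that a large subset of $[0,n)^2$ occupying $O(p)$ residue classes modulo every prime $p$ lies mostly on an algebraic curve. Their hypothesis restricts the support, whereas a matrix of Kronecker rank one may be completely dense. We are not aware of an earlier converse for the approximate Kronecker rank of matrices.

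Our main result (Theorem~\ref{th: bounded}) says that, for matrices of bounded spectral norm, compressibility for the first $O(\log n)$ block sizes forces sparsity. Suppose that $A$ has spectral norm at most $1$ and that $\delta_r(A,a)\le\varepsilon\sqrt n$ for all $a\le m$, where $(2r/\varepsilon)^C\log n\le m\le n$. Then, for every $k\geq1$, the matrix $A$ is within $6\varepsilon\sqrt{kn}$ of a matrix supported on
\[
(2r/\varepsilon)^{Ck}\,\underbrace{\log\cdots\log}_{k}\,n
\]
lines with slopes of small height. On each $m\times m$ block, the entries along these lines are combinations of the same few exponentials. The scale $\sqrt n$ is the Frobenius norm of a unitary matrix, and is also the natural scale for bounded degree networks and scaled stencil matrices. We show by examples that the threshold $\log n$ and the factor $\sqrt k$ have the right order, and that the number of lines may be exponential in $\log^*n$ even when all the errors $\delta_r(A,a)$ vanish. If $A$ has $O(n)$ nonzero entries and all block sizes are good, the dependence on $n$ disappears (Corollary~\ref{cor: sparse}).

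Our second result (Theorem~\ref{th: general}) makes no assumption on the norm. If $\delta_r(A,a)\le\varepsilon\|A\|_F$ for all $a$, then $A$ is within $O(\varepsilon\sqrt{\log n})\|A\|_F$ of a sum of $(2r\log n/\varepsilon)^C$ \emph{tiles}. A tile is a plane wave restricted to the intersection of a rectangle and a rational strip, and the three examples of \cite{voet} are its extreme shapes. Tiles of small height have small Kronecker rank for every block size, so this is a characterization up to polylogarithmic losses. The exponents $C$ in both theorems are large and we have not tried to optimize them.

The proofs choose the block size at random and use the fact that an integer has few prime factors, as in Gallagher's larger sieve \cite{gallagher}. Writing the size as a product of an integer and a small prime is a device in the spirit of K\'atai \cite{katai}. The passage from autocorrelations to Fourier coefficients is the usual argument for the $U^2$ norm \cite{gowers}.

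Section~\ref{se: problem} introduces tiles and explains why sizes that do not divide $n$ are needed. Section~\ref{se: local} shows that a matrix that is compressible for a random size is locally close to a short sum of slanted Toeplitz matrices. The two theorems and the examples showing their sharpness follow in Section~\ref{se: main}. Section~\ref{se: applications} returns to the three applications considered in \cite{voet}, and Section~\ref{se: conclusion} lists what remains open.

\section{Problem description}
\label{se: problem}
Throughout, $n\ge3$, $r\geq1$ and $0<\varepsilon\le1$. The letter $C$ denotes absolute constants and $x\lesssim y$ means $x\le Cy$. We set $\log^{(0)}n=n$ and $\log^{(k+1)}n=\max\{1,\log\log^{(k)}n\}$, and $\log^*n$ is the least $k$ with $\log^{(k)}n=1$.

We identify an $n\times n$ matrix with a function on $\Z^2$ that vanishes outside $[0,n)^2$. Sequences will also be needed, so we consider finitely supported functions $f\colon\Z^d\to\C$ with $d\in\{1,2\}$. We write $\|f\|$ for the $\ell^2$ (or Frobenius) norm and $\|f\|_{\op}$ for the spectral norm. The \emph{mass} of $f$ on a set $S$ is $\|f\one_S\|^2$. A \emph{box} is a product of intervals of integers and a \emph{cube} is a box with equal sides. With $e(t)=\mathrm e^{2\pi\mathrm it}$, a \emph{plane wave} is a function $x\mapsto e(\theta\cdot x)$ with $\theta\in\mathbb R^d$, and $\hat f(\theta)=\sum_xf(x)e(-\theta\cdot x)$.

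The \emph{$a$-blocks} of $f$ are the functions $y\mapsto f(ab+y)$ on $[0,a)^d$, for $b\in\Z^d$. We denote by $\rank_a(f)$ the dimension of their span. For a matrix, this is the least number of Kronecker products with right factors of size $a$ that sum to $f$ (see \cite{vanloan} or \cite[Theorem 4.1]{fuller}). Accordingly, $\delta_r(f,a)$ denotes the distance from $f$ to the set of all $g$ with $\rank_a(g)\le r$.

\begin{definition}[Slope]
A \emph{slope} is a linear form $\ell(x)=\alpha_1x_1+\alpha_2x_2$ with coprime integer coefficients. Its \emph{height} is $|\alpha_1|+|\alpha_2|$. The sets $\{x\colon\ell(x)=s\}$ are called \emph{lines}.
\end{definition}

\begin{definition}[Tile and modulated line]
A \emph{tile} is a function
\[
x\mapsto c\,\chi(x)\,\one_B(x)\,\one_I(\ell(x)),
\]
where $c\in\C$, $\chi$ is a plane wave, $B$ is a box, $I$ is an interval and $\ell$ is a slope. Its height is that of $\ell$. A \emph{modulated line} is a tile with $c=1$, $B=[0,n)^2$ and $I$ a single point.
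\end{definition}

The following rules for ranks are used repeatedly.

\begin{lemma}
\label{lem: rules}
Suppose that the $a$-blocks of $g$ lie in a space $U$ of dimension $r$. Let $\chi$ be a plane wave.
\begin{enumerate}[label=(\roman*),noitemsep]
\item For $\tau\in\Z^d$, the $a$-blocks of $g(\tau+\cdot)$ lie in a space of dimension at most $2^dr$ that depends only on $U$ and $\tau$.
\item For every box $B$, we have $\rank_a(\chi g\one_B)\le3^dr$. Here $g$ need not be finitely supported.
\item If $d=2$ and $\ell$ has height at most $H$, the $a$-blocks of the sequence $s\mapsto\sum_{\ell(x)=s}g(x)\overline{\chi(x)}$ lie in a space of dimension at most $(H+1)r$ that depends only on $U$, $\ell$ and $\chi$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A shifted block is a sum of $2^d$ pieces, each of which is the image of a block of $g$ under a fixed linear map.

(ii) Up to translation, $B$ meets the cells of the grid in at most $3^d$ nonempty shapes, and the blocks of $\chi$ are proportional.

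(iii) Write $g=\sum_{l\le r}\sum_b\beta_l(b)\,C_l(\cdot-ab)$ for a basis $(C_l)$ of $U$. The sequence equals
\[
\sum_{l,b}\beta_l(b)\overline{\chi(ab)}\,c_l(\cdot-a\ell(b)),\qquad c_l(s)=\sum_{\ell(y)=s}C_l(y)\overline{\chi(y)}.
\]
Each $c_l$ is supported in an interval of at most $Ha$ integers, so it has at most $H+1$ nonzero blocks.
\end{proof}

\begin{lemma}
\label{lem: tiles}
A tile of height at most $H$ satisfies $\rank_a\le27H$ for every $a$.
\end{lemma}
\begin{proof}
The $b$th block of the indicator of $\{\ell\ge s\}$ is the indicator of $\{y\colon\ell(y)\ge s-a\ell(b)\}$. It depends only on $\ell(b)$ and is constant for all but at most $H$ values of $\ell(b)$. Hence $\rank_a(\one_I\circ\ell)\le2H+1$, and Lemma~\ref{lem: rules}(ii) concludes the proof.
\end{proof}

Our goal is a converse to Lemma~\ref{lem: tiles}. No converse valid for all $n$ can rest on the divisors of $n$ alone: if $n$ is a power of $2$, any Kronecker product of $2\times2$ matrices has rank at most one for every divisor. The next example shows that the sizes must also reach the order of $\log n$.

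\begin{example}
\label{ex: threshold}
Let $q=\operatorname{lcm}(1,\dots,m)$ and $n=q^2$, so that $m=(\frac12+o(1))\log n$ by the prime number theorem. Let $A=F_q\otimes I_q$, where $F_q$ is the unitary Fourier matrix. Then $A$ is unitary and $\rank_a(A)=1$ for all $a\le m$. A line contains at most $n$ entries, each of squared modulus at most $n^{-1/2}$. Thus at least $\sqrt n/2$ lines are needed to capture half of the mass of $A$.
\end{example}

\section{Local Toeplitz structure}
\label{se: local}
We begin with two averaging estimates. Let $|t|_{\mathbb T}$ be the distance from $t$ to $\Z$ and define on $[0,1)^d$ the weight
\[
W_K(\xi)=\prod_{\nu=1}^d\min\Big\{4K,\frac1{4K|\xi_\nu|_{\mathbb T}^2}\Big\},\qquad\text{so that}\qquad\int W_K\le4^d.
\]

\begin{lemma}
\label{lem: averages}
Let $K\ge2$.
\begin{enumerate}[label=(\roman*),noitemsep]
\item If $K<a\le4K$ and $\tau$ is uniformly distributed in $[0,a)^d$, then every finitely supported $\phi$ satisfies
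\[
\E_\tau\sum_b\Big|\sum_{y\in[0,a)^d}\phi(\tau+ab+y)\Big|^2\le\int W_K\,|\hat\phi|^2 .
\]
\item If $v$ is an integer with $0<|v|\le L$, a uniformly random prime in $(K,2K]$ divides $v$ with probability $\lesssim(\log L)/K$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Parseval's identity, the left-hand side is $\int|\hat\phi(\xi)|^2\prod_\nu\sin^2(\pi a\xi_\nu)/(a\sin^2(\pi\xi_\nu))\,\mathrm d\xi$. Each factor of the product is at most $\min\{a,1/(4a|\xi_\nu|_{\mathbb T}^2)\}$.

(ii) At most $\log L/\log K$ of these primes divide $v$. By Chebyshev's estimates, there are $\gtrsim K/\log K$ of them.
\end{proof}

Toeplitz matrices with different slopes are easiest to compare on a finite torus. Given integers $m\ge H\ge2$, we fix a prime $N\in(Hm,2Hm]$. A function $u$ supported in a cube $Q$ of side $m$ is regarded as a function on $\Z_N^d$ by reduction modulo $N$. Conversely, for $F$ on $\Z_N^d$, we write $F\one_Q$ for the restriction to $Q$ of its periodic extension. Then $\|F\one_Q\|\le\|F\|$ and $\langle u,F\one_Q\rangle=\langle u,F\rangle$.

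\begin{definition}[Mode]
For $d=1$, the only \emph{direction} is $h=1$. For $d=2$, we choose one slope from each pair $\pm\ell$ of height at most $H$, and its direction is $h=(-\alpha_2,\alpha_1)$. A \emph{mode} is a pair $i=(h,\kappa)$ with $\kappa\in\Z_N$. We denote by $P_i$ the orthogonal projection onto
\[
V_i=\{F\colon\Z_N^d\to\C\ \colon\ F(x+h)=e(\kappa/N)F(x)\text{ for all }x\},
\]
and by $P_\Lambda$ the orthogonal projection onto $\sum_{i\in\Lambda}V_i$. A mode is \emph{heavy} for $u$ if $\|P_iu\|^2>H^{-12}\|u\|^2$.
\end{definition}

The space $V_i$ is spanned by the characters $e(\xi\cdot x/N)$ with $\xi\cdot h\equiv\kappa$. Hence all these projections commute, and the modes of a given direction decompose the whole space orthogonally. There are at most $2H^2$ directions, so a function has at most $2H^{14}$ heavy modes.

Now let $d=2$. For each mode $i$, let $\ell_i$ be its slope and fix a character $\chi_i\in V_i$. The functions
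\[
\varphi_{i,s}=N^{-1/2}\,\chi_i\,\one_{\{\ell_i\equiv s\bmod N\}},\qquad s\bmod N,
\]
form an orthonormal basis of $V_i$. Since $N>Hm$, distinct values of $\ell_i$ on $Q$ are distinct modulo $N$. Since $N>H^2$, distinct directions are linearly independent modulo $N$. If $i$ and $i'$ have different directions, it follows that $|\langle\varphi_{i,s},\varphi_{i',s'}\rangle|=1/N$ and that $V_i$ and $V_{i'}$ share exactly one character. Consequently,
\begin{equation}
\label{eq: bessel}
\|P_\Lambda F\|^2\le\sum_{i\in\Lambda}\|P_iF\|^2\le\|F\|^2+\frac{|\Lambda|^2}{N^2}\max_\chi|\langle F,\chi\rangle|^2,
\end{equation}
where the maximum is over the characters of $\Z_N^2$.

In either dimension, removing the heavy modes destroys the correlations along every direction.

\begin{lemma}
\label{lem: residual}
Let $u$ be supported in a cube $Q$ of side $m$, let $\Lambda$ contain its heavy modes and let $R=(u-P_\Lambda u)\one_Q$. For every direction $h$,
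\[
\sum_{t\in\Z}|\langle R,R(\cdot+th)\rangle|^2\lesssim NH^{-6}\|u\|^4 .
\]
\end{lemma}
\begin{proof}
Let $F=u-P_\Lambda u$. We have $P_iF=0$ for $i\in\Lambda$ and $\|P_iF\|\le\|P_iu\|$ for all $i$. Thus $\sum_\kappa\|P_{(h,\kappa)}F\|^4\le H^{-12}\|u\|^4$.

Choose one point $y$ on each coset of $\Z h$ that meets $Q$. These cosets remain distinct modulo $N$. Writing $F(y+th)=\sum_\kappa F_y(\kappa)e(\kappa t/N)$, we therefore have $N\sum_y|F_y(\kappa)|^2\le\|P_{(h,\kappa)}F\|^2$. The integers $t$ with $y+th\in Q$ form an interval of length less than $N$. Summing geometric series gives
\[
\Big|\sum_tR(y+th)e(-\theta t)\Big|\le N\sum_\kappa\omega_\kappa|F_y(\kappa)|,\qquad\omega_\kappa=\min\Big\{1,\frac1{2N|\kappa/N-\theta|_{\mathbb T}}\Big\}.
\]
Let $\psi(\theta)$ be the sum over $y$ of the squares of the left-hand sides. Since $\sum_\kappa\omega_\kappa^{4/3}\lesssim1$, the inequalities of Minkowski and H\"older yield
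\[
\psi(\theta)^{1/2}\le\sqrt N\sum_\kappa\omega_\kappa\|P_{(h,\kappa)}F\|\lesssim\sqrt N\,H^{-3}\|u\|.
\]
The correlations in the statement are the Fourier coefficients of $\psi$. The sum of their squared moduli is thus $\int\psi^2\le\|R\|^2\max\psi$.
\end{proof}

The next lemma drives both theorems. Its error term $\delta_D(f,a)^2$ has coefficient one, and this is what keeps the final errors independent of $r$.

\begin{lemma}
\label{lem: local}
Let $D$ be an integer exceeding a suitable absolute constant, let $H=D^{22}$ and let $H\le w\le m\le D^6w$ be integers. There is a random size $a\le w$, whose law depends only on $D$ and $w$, with the following property.

Let $Q_1,\dots,Q_J$ be $J\le D^5$ disjoint cubes of side $m$ contained in a cube of side $2^Dw$. Suppose that $f$ has mass at most $D^{-4}\|f\|^2$ either on every $Q_j$, or on every cube of side $w$. Let $\Lambda_j$ contain the heavy modes of $u_j=f\one_{Q_j}$. Then
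\[
\sum_j\|u_j-P_{\Lambda_j}u_j\|^2\le\E\,\delta_D(f,a)^2+\frac{\|f\|^2}{D}.
\]
\end{lemma}
\begin{proof}
Assume that $\|f\|=1$ and denote the left-hand side by $\sigma^2$. Let $R_j=(u_j-P_{\Lambda_j}u_j)\one_{Q_j}$ and $R=\sum_jR_j$. Then $\langle f,R\rangle=\sigma^2$ and $\|R\|\le\sigma\le1$.

Set $K=D^{15}$ and $G=\lfloor w/(4K)\rfloor\ge w/(8K)$. Choose independently and uniformly an integer $g\in(G,2G]$ and a prime $p\in(K,2K]$, and let $a=gp$. Thus $GK<a\le4GK\le w$. Then choose $\tau$ uniformly in $[0,a)^d$, and let $f^b$ and $R^b$ be the $a$-blocks of $f(\tau+\cdot)$ and $R(\tau+\cdot)$.

\emph{Reduction to correlations between blocks.} By Lemma~\ref{lem: rules}(i), there is an orthogonal projection $\Pi$ of rank at most $4D$ with $\sum_b\|f^b-\Pi f^b\|^2\le\delta_D(f,a)^2$. Hence
\begin{equation}
\label{eq: sigma}
\sigma^2\le\sigma\,\delta_D(f,a)+\Big|\sum_b\langle\Pi f^b,R^b\rangle\Big|.
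\end{equation}
Let $(C_l)$ be an orthonormal basis of the range of $\Pi$, let $\beta_l(b)=\langle f^b,C_l\rangle$, and let $\Omega=\sum_{b\ne b'}|\langle R^b,R^{b'}\rangle|^2$. Two applications of the Cauchy--Schwarz inequality give
\begin{equation}
\label{eq: cs}
\Big|\sum_b\langle\Pi f^b,R^b\rangle\Big|^2\le4D\sum_l\Big\|\sum_b\overline{\beta_l(b)}R^b\Big\|^2\le4D\Big(\sum_b\|f^b\|^2\|R^b\|^2+\Omega^{1/2}\Big).
\end{equation}
A cube of side $a$ meets at most $2^d$ of the $Q_j$, since each of those contains one of its corners. So either $\|R^b\|^2\le4D^{-4}$ for all $b$, or $\|f^b\|^2\le D^{-4}$ for all $b$. In both cases the last sum over $b$ is at most $4D^{-4}$.

\emph{Averaging over $\tau$ and $p$.} We apply Lemma~\ref{lem: averages}(i) to $\phi(x)=R(x)\overline{R(x+gv)}$. With $R_\xi(x)=R(x)e(-\xi\cdot x)$, we obtain
\[
\E_\tau\Omega\le\sum_{v\in p\Z^d\setminus\{0\}}\int W_{GK}(\xi)\,|\langle R_\xi,R(\cdot+gv)\rangle|^2\,\mathrm d\xi .
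\]
Only vectors with $|v|_\infty\le2^Dw/G\le8K2^D$ contribute. By Lemma~\ref{lem: averages}(ii), such a nonzero vector belongs to $p\Z^d$ with probability $\lesssim D/K$. Therefore
\[
\E_{p,\tau}\Omega\lesssim\frac DK\sup_{\|F\|\le1}\sum_{v\in\Z^d}|\langle F,R(\cdot+gv)\rangle|^2\le\frac{DJ}K\sum_j\sum_{v\in\Z^d}|\langle R_j,R_j(\cdot+gv)\rangle|.
\]
In the last step we used the Cauchy--Schwarz inequality in $j$, and bounded the norm of the Gram matrix of the translates $R_j(\cdot+gv)$ by its absolute row sum.

\emph{Averaging over $g$.} The nonzero terms now have $|v|_\infty<m/G\le8D^{21}$. There are at most $H^2$ such vectors, and each is an integer multiple of a direction. Moreover $N/G\le16HD^{21}\le H^2$. For $v\ne0$, Lemma~\ref{lem: residual} thus gives
\[
\E_g|\langle R_j,R_j(\cdot+gv)\rangle|\lesssim(N/G)^{1/2}H^{-3}\|u_j\|^2\le H^{-2}\|u_j\|^2 .
\]
The term $v=0$ is at most $\|u_j\|^2$. Hence $\E\,\Omega\lesssim DJ/K\le D^{-9}$.

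Taking expectations in \eqref{eq: sigma} and \eqref{eq: cs}, we find $\sigma^2\le\frac12\sigma^2+\frac12\E\,\delta_D(f,a)^2+O(D^{-3/2})$. This proves the lemma for $D$ large enough.
\end{proof}

\section{Nearly maximal matrices}
\label{se: main}

\subsection{Matrices of bounded norm}
In this subsection we assume that
\begin{equation}
\label{eq: hypothesis}
\|A\|_{\op}\le1,\qquad m\le n,\qquad\delta_r(A,a)\le\varepsilon\sqrt n\quad\text{for all }a\le m.
\end{equation}
In particular $\|A\|^2\le n$. We set $D=\lceil C_0r^2/\varepsilon^2\rceil$ for a large absolute constant $C_0$, and
\[
H=D^{22},\qquad M=H^{15},\qquad Y=H^{34}.
\]
In the lemmas below we also assume that $m\ge H^2$. We first show that the approximations inherit a norm bound from $A$.

\begin{lemma}
\label{lem: flat}
For each $a\le m$ there is a space $U_a\subseteq\C^{a\times a}$ of dimension at most $r$ such that
\begin{equation}
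\label{eq: flat}
\|u\|_{\op}^2\le\frac Da\|u\|^2\qquad\text{for all }u\in U_a,
\end{equation}
and such that the matrix $A^{(a)}$ obtained by projecting each $a$-block of $A$ onto $U_a$ satisfies $\|A-A^{(a)}\|^2\le2\varepsilon^2n$.
\end{lemma}
\begin{proof}
Write $A=\sum_l\sigma_lB_l\otimes C_l$ with orthonormal families $(B_l)$, $(C_l)$ and $\sigma_1\ge\sigma_2\ge\cdots$, so that $\sum_{l>r}\sigma_l^2\le\varepsilon^2n$ \cite{vanloan}. Let $U_a$ be spanned by the $C_l$ with $l\le r$ and $\sigma_l^2\ge\varepsilon^2n/r$. The error bound follows.

For unit vectors $x$ and $y$, the nuclear norm of $B_l\otimes xy^*$ is at most $\lceil n/a\rceil^{1/2}$. Thus $\sigma_l|\langle C_l,xy^*\rangle|=|\langle A,B_l\otimes xy^*\rangle|\le\sqrt{2n/a}$. The retained factors satisfy $\|C_l\|_{\op}^2\le2r/(\varepsilon^2a)$, and \eqref{eq: flat} follows from the Cauchy--Schwarz inequality.
\end{proof}

Let $Q_j$ be the cells of the $m$-grid that meet $[0,n)^2$, and let $u_j=A^{(m)}\one_{Q_j}$. Let $\Lambda$ be the set of modes that are heavy for at least one $u_j$.

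\begin{lemma}
\label{lem: modes}
We have $|\Lambda|\le M$ and $\sum_j\|u_j-P_\Lambda u_j\|^2\le9\varepsilon^2n$.
\end{lemma}
\begin{proof}
Each $u_j$ is a translate of an element of $U_m$, and translations preserve the norms $\|P_iu\|$. If $(C_l)$ is an orthonormal basis of $U_m$, every $i\in\Lambda$ therefore satisfies $\sum_l\|P_iC_l\|^2>H^{-12}$. This holds for at most $rH^{12}$ modes in each direction, so $|\Lambda|\le2rH^{14}\le M$.

Let $w=\lfloor m/D^5\rfloor$. By \eqref{eq: flat}, the mass of $u_j$ on any $w$ rows is at most $w\|u_j\|_{\op}^2\le D^{-4}\|u_j\|^2$. We may thus apply Lemma~\ref{lem: local} to each $f=u_j$ separately, with $J=1$ and the same random size. For every $a\le m$, Lemma~\ref{lem: rules}(ii) gives $\rank_a(A^{(a)}\one_{Q_j})\le9r\le D$. Hence
\[
\sum_j\delta_D(u_j,a)^2\le\|A^{(m)}-A^{(a)}\|^2\le8\varepsilon^2n .
\]
The remaining terms sum to at most $n/D\le\varepsilon^2n$.
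\end{proof}

At this point each block is close to a short sum of slanted Toeplitz matrices, which could still be dense. Their generating sequences are
\[
c_{ij}(s)=N^{-1/2}\sum_{\ell_i(x)=s}u_j(x)\overline{\chi_i(x)},\qquad i\in\Lambda,\quad s\in\Z .
\]
We have $c_{ij}(s)=\langle u_j,\varphi_{i,s}\rangle$ for $s\in\ell_i(Q_j)$ and $c_{ij}(s)=0$ otherwise, and $\|c_{ij}\|=\|P_iu_j\|$. Define measures on $\Z$ by $\mu_i(S)=\sum_j\|c_{ij}\one_S\|^2$, so that $\mu_i(\Z)\le n$. A plane wave on $Q_j$ is a matrix of rank one and norm $m$. Hence \eqref{eq: flat} implies
\begin{equation}
\label{eq: symbol}
\sum_j|\hat c_{ij}(\theta)|^2\le\frac{m^2}N\sum_j\|u_j\|_{\op}^2\le\frac{Dm}N\,n\le n\qquad\text{for all }\theta .
\end{equation}
The following lemma replaces intervals of length $L$ by a few intervals of length about $\log L$. Iterating it produces the iterated logarithm.

\begin{lemma}
\label{lem: sieve}
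Suppose that each of the sets $S_i\subseteq\Z$, $i\in\Lambda$, is covered by $X$ intervals of length at most $L$, where $L\ge3$. Let $K=\lceil X^2Y\log L\rceil$ and assume that $2K\le\min\{L,m/H\}$. Then there are subsets $S_i'\subseteq S_i$, each covered by $XY$ intervals of length at most $2K$, such that
\[
\sum_i\mu_i(S_i\setminus S_i')\le11\varepsilon^2n .
\]
\end{lemma}
\begin{proof}
Let $a\in(K,2K]$ be a prime and let $\tau\in[0,a)$. We denote by $c_{ij}^b\in\C^a$ the $a$-blocks of $c_{ij}(\tau+\cdot)$.

\emph{The blocks are close to a small subspace.} Let $v_j$ be the restriction of $A^{(a)}$ to those cells of the $a$-grid that are contained in $Q_j$. The rest of $Q_j$ lies in its first and last $a$ rows and columns, where $u_j$ has mass at most $(4aD/m)\|u_j\|^2\le\varepsilon^2\|u_j\|^2$. Thus $\sum_j\|u_j-v_j\|^2\le9\varepsilon^2n$.

The function $v_j$ consists of at most $(m/a)^2$ blocks from $U_a$. For any character $\chi$, \eqref{eq: flat} and the Cauchy--Schwarz inequality give
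\[
|\langle v_j,\chi\rangle|\le m\sqrt{D/a}\,\|v_j\|,\qquad|\langle u_j,\chi\rangle|\le m\sqrt{D/m}\,\|u_j\|.
\]
Since $2Dm^2\le N^2$ and $a>Y$, we deduce from \eqref{eq: bessel} that
\[
\sum_{i,j}\|P_i(u_j-v_j)\|^2\le9\varepsilon^2n+\frac{2M^2n}a\le10\varepsilon^2n .
\]
Define sequences from the $v_j$ as the $c_{ij}$ were defined from the $u_j$. The distance between corresponding sequences is $\|P_i(u_j-v_j)\|$. By Lemma~\ref{lem: rules}(iii) and (i), for fixed $i$, the shifted blocks of all the new sequences lie in one space of dimension at most $2(H+1)r\le H^2$. If $\Pi_i$ is the orthogonal projection onto this space, then
\begin{equation}
\label{eq: subspace}
\sum_{i,j,b}\|c_{ij}^b-\Pi_ic_{ij}^b\|^2\le10\varepsilon^2n .
\end{equation}

\emph{Nearby blocks are almost orthogonal.} Let
\[
\Omega_i=\sum_{0<a|b-b'|\le2L}\ \sum_{j,j'}|\langle c_{ij}^b,c_{ij'}^{b'}\rangle|^2,\qquad\Phi_i(v,\xi)=\sum_{j,j'}\Big|\sum_sc_{ij}(s)\overline{c_{ij'}(s+v)}e(-\xi s)\Big|^2 .
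\]
We now choose $a$ uniformly among the primes in $(K,2K]$, and then $\tau$ uniformly. By Lemma~\ref{lem: averages}(i), $\E_\tau\Omega_i$ is at most the sum of $\int W_K(\xi)\Phi_i(v,\xi)\,\mathrm d\xi$ over the multiples $v$ of $a$ with $0<|v|\le2L$. By Parseval's identity and \eqref{eq: symbol},
\[
\sum_{v\in\Z}\Phi_i(v,\xi)=\int_0^1\sum_j|\hat c_{ij}(\theta+\xi)|^2\sum_{j'}|\hat c_{ij'}(\theta)|^2\,\mathrm d\theta\le n^2 .
\]
Lemma~\ref{lem: averages}(ii) then gives $\E\,\Omega_i\lesssim n^2(\log L)/K\le n^2/(X^2Y)$. We fix $a$ and $\tau$ such that $\sum_i\Omega_i^{1/2}\lesssim Mn/(X\sqrt Y)$.

\emph{Light blocks carry little mass.} Split the intervals $\tau+ab+[0,a)$ that meet $S_i$ into at most $X$ groups, so that the members of a group meet the same covering interval. Within a group, $a|b-b'|\le2L$. In a group whose union is $\Gamma$, we keep the intervals of measure greater than $\mu_i(\Gamma)/Y$ and discard the others. At most $Y$ are kept. Let $S_i'$ be the part of $S_i$ in the kept intervals.

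For a given group, let $\rho=\sum c_{ij}^b(c_{ij}^b)^*$, where the sum is over all $j$ and all discarded $b$. Separating the terms with $b=b'$ in the expansion of $\|\rho\|^2$, we find $\|\rho\|^2\le\mu_i(\Gamma)^2/Y+\Omega_i$. Over the same range of indices, it follows that
\[
\sum\|\Pi_ic_{ij}^b\|^2=\trace(\Pi_i\rho)\le H\|\rho\|\le H\Big(\frac{\mu_i(\Gamma)}{\sqrt Y}+\Omega_i^{1/2}\Big).
\]
The sum of the right-hand side over all groups and all $i$ is $\lesssim HMn/\sqrt Y=n/H$, and hence at most $\varepsilon^2n$. Together with \eqref{eq: subspace}, this bounds the discarded mass by $11\varepsilon^2n$.
\end{proof}

It remains to turn concentration of the measures $\mu_i$ into an approximation of $A$.

\begin{lemma}
\label{lem: assembly}
Let $k\geq1$ and let the sets $S_i$ satisfy $\sum_i|S_i|\le\varepsilon^2N$ and $\sum_i\mu_i(\Z\setminus S_i)\le11k\varepsilon^2n$. Then $\|A-T\|\le6\varepsilon\sqrt{kn}$ for a matrix $T$ that agrees on each $Q_j$ with a linear combination of the modulated lines $\chi_i\one_{\{\ell_i=s\}}$, where $i\in\Lambda$ and $s\in S_i$.
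\end{lemma}
\begin{proof}
Let $T_j=\sum c_{ij}(s)\varphi_{i,s}$, where the sum is over $i\in\Lambda$ and $s\in S_i\cap\ell_i(Q_j)$. The Gram matrix of these unit vectors has off-diagonal entries of modulus at most $1/N$, so its norm is at most $1+\varepsilon^2$. Expanding the square and using the first inequality in \eqref{eq: bessel}, we get
\[
\|u_j-T_j\|^2\le\|u_j\|^2-(1-\varepsilon^2)\sum_i\|c_{ij}\one_{S_i}\|^2\le\varepsilon^2\|u_j\|^2+\|u_j-P_\Lambda u_j\|^2+\sum_i\|c_{ij}\one_{\Z\setminus S_i}\|^2 .
\]
By Lemma~\ref{lem: modes}, the sum over $j$ is at most $(10+11k)\varepsilon^2n\le21k\varepsilon^2n$. Let $T$ be the restriction of $\sum_jT_j\one_{Q_j}$ to $[0,n)^2$. The result follows from Lemma~\ref{lem: flat} and $\sqrt2+\sqrt{21}<6$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{th: bounded}
There is an absolute constant $C$ with the following property. Let $A\in\C^{n\times n}$ satisfy $\|A\|_{\op}\le1$ and $\delta_r(A,a)\le\varepsilon\sqrt n$ for all $a\le m$, where
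\[
(2r/\varepsilon)^C\log n\le m\le n .
\]
For every $k\ge1$, there are at most $(2r/\varepsilon)^{Ck}\log^{(k)}n$ modulated lines of height at most $(2r/\varepsilon)^C$, and a matrix $T$ that agrees on each cell of the $m$-grid with a linear combination of them, such that
\[
\|A-T\|_F\le6\varepsilon\sqrt{kn}.
\]
In particular, $(2r/\varepsilon)^{C\log^*n}$ lines suffice for the error $6\varepsilon\sqrt{n\log^*n}$.
\end{theorem}
\begin{proof}
Start with intervals $S_i$ of length $L_0=2Hn$ that contain $\ell_i([0,2n)^2)$, and hence the support of $\mu_i$. Before step $t=0,\dots,k-1$, each $S_i$ is covered by $Y^t$ intervals of length at most $L_t$. Let
\[
K_t=\lceil Y^{2t+1}\log L_t\rceil,\qquad L_{t+1}=\min\{L_t,2K_t\}.
\]
If $2K_t\le L_t$, we shrink the sets by Lemma~\ref{lem: sieve}. Otherwise we leave them unchanged.

For $C$ large enough, the lower bound on $m$ gives $2K_0\le m/Y^2$. Thus $m\ge H^2$, the first step is performed, and $L_t\le m/Y^2$ for all $t\ge1$. The condition $2K_t\le m/H$ therefore holds whenever the lemma is applied. Since the sets only shrink, we also have $\sum_i|S_i|\le MYL_1\le m\le\varepsilon^2N$ at the end. The total discarded mass is at most $11k\varepsilon^2n$, and Lemma~\ref{lem: assembly} provides $T$.

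To count the lines, we check by induction that $L_t\le Y^{3t+1}\log^{(t)}n$. This is clear for $t=0$, and
\[
L_{t+1}\le4Y^{2t+1}\log L_t\le4Y^{2t+1}(3t+2)(\log Y)\log^{(t+1)}n\le Y^{3t+4}\log^{(t+1)}n .
\]
Hence $\sum_i|S_i|\le MY^kL_k\le Y^{4k+2}\log^{(k)}n$. Finally, $H$ and $Y$ are bounded by a fixed power of $2r/\varepsilon$.
\end{proof}

When $m=n$, there is a single cell and $T$ is a linear combination of modulated lines. For sparse matrices, the sieve can then be bypassed.

\begin{corollary}
\label{cor: sparse}
Let $A\in\C^{n\times n}$ have at most $\Delta n$ nonzero entries, where $\Delta\ge1$. Suppose that $\|A\|_{\op}\le1$ and $\delta_r(A,a)\le\varepsilon\sqrt n$ for all $a$. Then $A$ is within $6\varepsilon\sqrt n$ of a linear combination of at most $\Delta^2(2r/\varepsilon)^C$ modulated lines of height at most $(2r/\varepsilon)^C$.
\end{corollary}
\begin{proof}
If $n<\Delta M^2$, expanding each row in the Fourier basis writes $A$ with $n^2$ modulated lines. Otherwise take $m=n$. The matrix $A^{(n)}$ is either $A$ or zero, so the only sequence $c_i$ attached to a mode $i$ satisfies
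\[
\sum_s|c_i(s)|\le N^{-1/2}\sum_x|A(x)|\le N^{-1/2}\sqrt{\Delta n}\,\|A\|\le\sqrt{\Delta n}.
\]
Let $S_i=\{s\colon|c_i(s)|>\varepsilon^2M^{-1}\sqrt{n/\Delta}\}$. Then $\mu_i(\Z\setminus S_i)\le\varepsilon^2n/M$ and $\sum_i|S_i|\le\Delta M^2/\varepsilon^2\le\varepsilon^2N$. We conclude by Lemma~\ref{lem: assembly} with $k=1$.
\end{proof}

\subsection{Sharpness}
Example~\ref{ex: threshold} shows that the lower bound on $m$ in Theorem~\ref{th: bounded} has the right order in $n$. The other examples use the Rudin--Shapiro recursion \cite{rudin} with widely spaced exponents. Given positive integers $t_1,\dots,t_\nu$ with $t_{s+1}\ge2t_s$, let $p_0=q_0=1$ and
\[
p_s=p_{s-1}+z^{t_s}q_{s-1},\qquad q_s=p_{s-1}-z^{t_s}q_{s-1}.
\]
These polynomials have degree less than $2t_s$ and exactly $2^s$ nonzero coefficients, all equal to $\pm1$. On the unit circle, $|p_s|^2+|q_s|^2=2^{s+1}$.

For $n\ge4t_\nu$, let $A(t_1,\dots,t_\nu)$ be the $n\times n$ Toeplitz matrix with symbol $2^{-(\nu+1)/2}p_\nu$. Its spectral norm is at most $1$ and its mass is at least $n/4$. A line carries mass at most $2^{-\nu-1}n$. Hence
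\begin{equation}
\label{eq: lower}
\|A(t_1,\dots,t_\nu)-T\|^2\ge n/8\qquad\text{if $T$ is supported on at most $2^{\nu}/4$ lines.}
\end{equation}
To bound ranks, consider a symbol $U(z^a)p(z)$, where $U$ and $p$ are polynomials and $\deg p<ca$ for an integer $c$. The blocks of the infinite Toeplitz matrix with this symbol are combinations of those for $p$, of which at most $c+1$ are distinct and nonzero. By Lemma~\ref{lem: rules}(ii), its restriction to any box has $\rank_a\le9(c+1)$.

\begin{example}[The number of lines can be exponential in $\log^*n$]
Let $t_1=3$, $t_{s+1}=t_s!$, $n=4t_\nu$ and $A=A(t_1,\dots,t_\nu)$. We claim that $\rank_a(A)\le72$ for every $a$.

Let $s$ be the number of exponents that are at most $a$, so that $p_s$ and $q_s$ have degree less than $2a$. If $s=\nu$, we are done. Otherwise $a<t_{s+1}$, and $a$ divides $t_{s+2},\dots,t_\nu$. If $t$ is the remainder of $t_{s+1}$ modulo $a$, the recursion gives
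\[
p_\nu(z)=U(z^a)\,p_s(z)+V(z^a)\,z^tq_s(z)
\]
for some polynomials $U$ and $V$. Each term has rank at most $36$, which proves the claim.

The numbers $y_s=4t_s^2$ satisfy $y_{s+1}\le\mathrm e^{y_s}$, so $\nu\ge\log^*n-O(1)$. By \eqref{eq: lower}, reaching an error below $\sqrt{n/8}$ takes $\gtrsim2^{\log^*n}$ lines, although $\delta_{72}(A,a)=0$ for all $a$.
\end{example}

\begin{example}[The factor $\sqrt k$ is needed]
Fix $k$ and $\varepsilon$ with $k\varepsilon^2\le1$, and let $q=2^\nu$ be large. Set $s_0=0$, $s_{j+1}=(qs_j)!$, $n'=2qs_k$ and $n=\lceil n'/\varepsilon^2\rceil$. Let $A$ be block diagonal, with the $n'\times n'$ blocks
\[
A_j=A(s_j,2s_j,\dots,2^{\nu-1}s_j),\qquad j=1,\dots,k,
\]
followed by zeros. The symbol of $A_j$ is a polynomial in $z^{s_j}$ of degree less than $qs_j$. Hence $A_j$ contributes at most $18$ to $\rank_a$ unless $qs_{j-1}<a<qs_j$. These ranges are disjoint, so deleting at most one block gives $\delta_{18k}(A,a)^2\le n'\le\varepsilon^2n$ for all $a$.

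By \eqref{eq: lower}, a matrix supported on at most $q/4$ lines is at distance at least $\sqrt{kn'/8}\ge\frac14\varepsilon\sqrt{kn}$ from $A$. For large $q$, the numbers $y_j=(qs_j)^3$ satisfy $\log y_{j+1}\le y_j$ for $j\geq1$, and $n\le y_k$. Thus $q^3\ge\log^{(k-1)}n$, and $q/\log^{(k)}n$ tends to infinity with $q$. Theorem~\ref{th: bounded} would therefore be false, for every $k$, with $6$ replaced by any constant below $1/4$.
\end{example}

\subsection{General matrices}
Without a norm bound, the mass of $A$ may concentrate at many different scales. We deal with them one at a time.

\begin{lemma}
\label{lem: scales}
Let $D$ and $H$ be as in Lemma~\ref{lem: local} and let $1\le\lambda\le D$ be an integer. There are weights $\omega(a)\ge0$, depending only on $D$ and $\lambda$ and with sum at most $\lambda$, such that the following holds. If $f$ is supported in a cube of side $2^\lambda$, this cube has a partition into at most $D^6$ cubes $Q$ with
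\[
\sum_{Q\text{ of side}\,\ge H}\|u_Q-P_{\Lambda_Q}u_Q\|^2\le\sum_a\omega(a)\,\delta_D(f,a)^2+\frac\lambda D\|f\|^2 .
\]
Here $u_Q=f\one_Q$, and $\Lambda_Q$ is its set of heavy modes on the torus attached to the side of $Q$.
\end{lemma}
\begin{proof}
Starting from the whole cube, bisect in each coordinate every cube of side greater than $1$ and mass greater than $D^{-4}\|f\|^2$. The final partition has at most $2^dD^4$ cubes of each side. For each power of two $m\in[H,2^\lambda]$, apply Lemma~\ref{lem: local} with $w=m$ to the cubes of side $m$. Summing the results proves the lemma, with $\omega$ the sum of the laws of the random sizes.
\end{proof}

For $d=1$, each $V_i$ is spanned by one character. Keeping $f$ unchanged on the short intervals, we see that the right-hand side then bounds the squared distance from $f$ to a combination of at most $H^{13}$ exponentials restricted to intervals. The theorem follows by using the lemma twice, once in each dimension.

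\begin{theorem}
\label{th: general}
There is an absolute constant $C$ with the following property. If $A\in\C^{n\times n}$ satisfies $\delta_r(A,a)\le\varepsilon\|A\|_F$ for all $a$, then there is a sum $T$ of at most $(2r\log n/\varepsilon)^C$ tiles, each of height at most $(2r\log n/\varepsilon)^C$, such that
\[
\|A-T\|_F\le C\varepsilon\sqrt{\log n}\,\|A\|_F .
\]
Conversely, every such sum satisfies $\rank_a(T)\le27(2r\log n/\varepsilon)^{2C}$ for all $a$.
\end{theorem}
\begin{proof}
The converse is Lemma~\ref{lem: tiles}. For the first statement, assume that $\|A\|=1$. Set $D=\lceil C_0r(\log n)/\varepsilon^2\rceil$, $H=D^{22}$ and $\lambda=\lceil\log_2n\rceil$. A single entry is a tile, so we may assume that $n>H$. Lemma~\ref{lem: scales} provides a partition of $[0,2^\lambda)^2$ with
\begin{equation}
\label{eq: first_stage}
\sum_{Q\text{ of side}\,\ge H}\|u_Q-P_{\Lambda_Q}u_Q\|^2\lesssim\varepsilon^2\log n .
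\end{equation}
On the cubes of side less than $H$ we keep the entries of $A$. Below, $Q$ runs over the other cubes.

Let $Z_Q$ be the span of the characters that lie in two or more of the spaces $V_i$, $i\in\Lambda_Q$. Since $|\Lambda_Q|\le H^{15}$, it has dimension at most $H^{30}$, and each $V_i$ contains at most $H^{15}$ of these characters. Let $P_Q'$ be the orthogonal projection onto $Z_Q^\perp$. The spaces $P_Q'V_i$, $i\in\Lambda_Q$, are mutually orthogonal. For each $i\in\Lambda_Q$, choose an interval $I_{Q,i}\supseteq\ell_i(Q)$ of exactly $N$ integers, where $N$ is the prime attached to $Q$. For a matrix $F$, define the sequence
\[
c_{Q,i}[F](s)=\one_{I_{Q,i}}(s)\,\langle P_Q'(F\one_Q),\varphi_{i,s}\rangle .
\]
It depends linearly on $F$, and orthogonality gives $\sum_{Q,i}\|c_{Q,i}[F]\|^2\le\|F\|^2$.

The characters in $V_i$ are the functions $\chi_i(x)e(t\ell_i(x)/N)$. Hence $c_{Q,i}[F]$ differs from the sequence $N^{-1/2}\sum_{\ell_i(x)=s}(F\one_Q)(x)\overline{\chi_i(x)}$ by a combination of at most $H^{15}$ exponentials on $I_{Q,i}$. If $\rank_a(F)\le r$, Lemma~\ref{lem: rules} shows that
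\[
\rank_a(c_{Q,i}[F])\le9r(H+1)+3H^{15}\le D':=H^{16}.
\]
Taking for $F$ a best approximation of $A$, we obtain
\[
\sum_{Q,i}\delta_{D'}(c_{Q,i}[A],a)^2\le\varepsilon^2\qquad\text{for every }a.
\]

All the primes $N$ are at most $2^{\lambda'}$, where $\lambda'=2\lambda+1$. We apply Lemma~\ref{lem: scales} with $d=1$ and the parameters $D'$, $\lambda'$ to each $c_{Q,i}[A]$. The weights are the same for all these sequences. We obtain sequences $c_{Q,i}'$, each a combination of at most $H^C$ exponentials restricted to subintervals of $I_{Q,i}$, such that
\begin{equation}
\label{eq: second_stage}
\sum_{Q,i}\|c_{Q,i}[A]-c_{Q,i}'\|^2\le\lambda'\varepsilon^2+\frac{\lambda'}{D'}\lesssim\varepsilon^2\log n .
\end{equation}

Let $F_{Q,i}=\sum_sc_{Q,i}'(s)\varphi_{i,s}$ and $T_Q=(u_Q-P_Q'u_Q)+P_Q'\sum_iF_{Q,i}$. Then
\[
P_{\Lambda_Q}u_Q-T_Q=\sum_iP_Q'\big(P_iP_Q'u_Q-F_{Q,i}\big).
\]
The terms are orthogonal and the $i$th has norm at most $\|c_{Q,i}[A]-c_{Q,i}'\|$. By \eqref{eq: first_stage} and \eqref{eq: second_stage}, it follows that $\sum_Q\|u_Q-T_Q\one_Q\|^2\lesssim\varepsilon^2\log n$.

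On $Q$ we have $F_{Q,i}(x)=N^{-1/2}\chi_i(x)c_{Q,i}'(\ell_i(x))$, which is a sum of at most $H^C$ tiles of height at most $H$. Moreover, $T_Q-\sum_iF_{Q,i}\in Z_Q$ is a combination of at most $H^{30}$ plane waves. Adding up the cubes and restricting to $[0,n)^2$ completes the proof.
\end{proof}

The loss in the error is necessary, up to a factor $\sqrt{\log\log n}$.

\begin{example}
Let $q\geq2$ and let $S=\sum_{\alpha,\beta<q}E_{\alpha\beta}\otimes E_{\beta\alpha}$, where the $E_{\alpha\beta}$ are the $q\times q$ basis matrices. For $0\le j<J$, let $A_j$ be the Kronecker product of $S$ with the matrix of all ones of size $w_j=q^{2j}$, scaled to have mass $1$. Let $A=\operatorname{diag}(A_{J-1},\dots,A_0)$.

Suppose that $w_i\le a<w_{i+1}$. The matrices $A_j$ with $j<i$ lie in a square of side $2a$, which meets at most nine blocks. Keep these blocks and all constant blocks, and delete the others. The deleted mass is at most $2+\sum_{j\ge i+2}4a/w_j\le4$. Thus the hypothesis of Theorem~\ref{th: general} holds with $r=10$ and $\varepsilon=2/\sqrt J$.

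On the other hand, for $a=qw_j$, the matrix $A_j$ consists of $q^2$ orthogonal blocks of equal norm. If $\rank_a(T)\le q^2/2$ for all $a$, then $\|A-T\|^2\ge\|A\|^2/2$. Whatever the exponent $C$, this applies to all sums of tiles allowed in the theorem when $q$ is a large enough fixed power of $J$. In that case $J$ has order $\log n/\log\log n$. Hence $\sqrt{\log n}$ cannot be replaced by $o(\sqrt{\log n/\log\log n})$.
\end{example}

\section{Applications}
\label{se: applications}

\subsection{Discretizations on tensor product grids}
The matrices described by Theorem~\ref{th: bounded} include many discretizations. Consider a fixed stencil with continuous coefficients on the closed unit cube, and an $n_1\times\dots\times n_\nu$ uniform grid in lexicographic order. The point $(i_1/n_1,\dots,i_\nu/n_\nu)$ has index $x=\sum_li_lw_l$, where $w_l=n_{l+1}\cdots n_\nu$. Therefore
\[
e(i_l/n_l)=e\big(x/(n_lw_l)\big)+O(1/n_l).
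\]
Each stencil offset corresponds to one diagonal, and the boundary rows form a vanishing fraction of all rows as $\min_ln_l\to\infty$. Approximate the coefficients in mean square by trigonometric polynomials. On all sufficiently fine grids, the matrix is then within $\varepsilon\sqrt n$ of a combination of modulated diagonals whose number does not depend on the grid. By Lemma~\ref{lem: tiles}, a number of terms independent of the grid reaches this tolerance for \emph{every} block size. This complements the experiment in \cite{voet}, where the number of terms is fixed at two and the sizes read from the sparsity pattern are clearly the best of those tested.

\subsection{Networks}
Let $A$ be the adjacency matrix of a directed graph on $\{0,\dots,n-1\}$ with in- and out-degrees at most $\Delta$, so that $\|A\|_{\op}\le\Delta$. Suppose that $\delta_r(A,a)\le\varepsilon\sqrt n$ for all $a$. We apply Corollary~\ref{cor: sparse} to $A/\Delta$ with tolerance $\varepsilon/\Delta$. Each edge outside the resulting lines contributes $1$ to the squared error for $A$. Hence all but $36\varepsilon^2n$ edges $(x_1,x_2)$ satisfy one of at most $(2r\Delta/\varepsilon)^C$ equations
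\[
\alpha_1x_1+\alpha_2x_2=s,\qquad0<|\alpha_1|+|\alpha_2|\le(2r\Delta/\varepsilon)^C .
\]
The authors of \cite{voet} mention that they know of no real network with several factorizations. In the extreme case where every block size is good, even approximately and with several terms, most edges of a bounded degree network must follow a bounded number of affine rules.

\subsection{Quantum gates}
Fix $r$ and $c>0$. Let $U$ be a unitary matrix of size $n$ whose entries have modulus at most $n^{-c}$. Any $O(\log n)$ lines carry mass $o(n)$, so for large $n$ the conclusion of Theorem~\ref{th: bounded} fails with $k=1$ and $\varepsilon=1/7$. There is therefore a size
\[
a\le\lceil(14r)^C\log n\rceil\qquad\text{with}\qquad\delta_r(U,a)>\tfrac17\|U\|_F .
\]
This applies to a Kronecker power of the Hadamard gate, which is separable across every cut between qubits. When the basis states are regrouped by their residue modulo a suitable $a$, at most linear in the number of qubits, the gate is far from every sum of $r$ products.

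\section{Conclusion}
\label{se: conclusion}
We have shown that, up to polylogarithmic losses, the matrices with good Kronecker approximations for every block size are the short sums of tiles of small height. Under a bound on the spectral norm, $O(\log n)$ block sizes already force the mass onto very few lines. The trade-off between the error and the number of lines is governed by iterated logarithms, and the examples show that this is not an artifact of the proof.

Several questions remain. Our hypotheses involve sizes that do not divide $n$. This is unavoidable for general $n$, but for sizes with many divisors, such as factorials, the divisors alone might impose a weaker version of the same structure. We have not determined the best exponents of $r$ and $\varepsilon$, and ours are too large for numerical use. Finally, the ordering of the rows and columns is fixed throughout, as in \cite{voet}. Our method says nothing about matrices that become compressible after a permutation depending on the block size.

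\end{document}
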